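# Randomized-Threshold Self-Training for Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a source classifier through $K$ unlabeled domains, usually by self-training on confident predictions. Heidarizadeh et al. (2026) bound the resulting excess risk by a sum over rounds of five terms: rejection rate, pseudo-label error, sampling error, domain shift and regularization. Their pseudo-label errors depend on unseen labels. Their shift term alone is at least the standard bound for a classifier that never adapts.

We remove both limitations by drawing a separate random confidence threshold for each example. The excess risk is then $O(\sqrt K)$ times a budget with *no pseudo-label error and no rejection rate*. Regularization is charged once. For parametric classes, a batch of size $M$ costs $\tilde O(1/M)$ in place of $O(1/\sqrt M)$. Shifts that the model class can absorb, such as rotations, cost only their *squared* size, so their total contribution vanishes as the path is refined. The factor $\sqrt K$ is optimal among all filters that are monotone in confidence, whereas every preset sequence of deterministic thresholds can amplify the source risk by $\Omega(K)$. For deterministic thresholds we also improve the original bound term by term.

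## 1 INTRODUCTION

In gradual domain adaptation, labels are available in a source domain $\mu_0$, and the learner must reach a target $\mu_K$ through unlabeled intermediate domains. In round $k$ of self-training, a teacher $h_{k-1}$ labels a batch from $\mu_k$, a filter discards uncertain predictions, and a student $h_k$ is fitted to the rest. Mistakes made in one round become training labels in the next.

Heidarizadeh, Awad, Cai and Atia (2026, Theorem 1) analyze this procedure and obtain

$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le\sum_{k=1}^K\Big((1-\rho_k)+2\varepsilon_k+\frac{C_\delta}{\sqrt{n_k}}+LW_1(\mu_k,\mu_{k-1})+\lambda B^2\Big). \tag{1}
$$

Here $\rho_k$ is the coverage, $\varepsilon_k$ is the pseudo-label error on accepted points, and $n_k$ is the number of such points. They bound the sum of the first two terms by $O(\log K)$, assuming that the error rate on accepted points decays like $1/k$. The accuracy of the intermediate teachers is therefore an input to their analysis. Moreover, keeping $h_0$ already gives excess risk at most $LW_1(\mu_0,\mu_K)$, so (1) never improves on the guarantee for not adapting.

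This paper proves a bound that assumes nothing about the intermediate teachers and can be small on long paths. The algorithmic change is to randomize the threshold. With a deterministic threshold, predictions can change in round after round at almost no cost to the training objective. With a random threshold, every change uses up part of a finite budget.

**Contributions.**

- **Generalization bound.** Theorem 1 bounds the excess risk without $\varepsilon_k$ or $1-\rho_k$, for any number of classes and for nonconvex hypothesis classes. Theorem 2 treats the original deterministic filters and replaces their $O(\log K)$ accumulation by $O(1)$.
- **Beyond path length.** On an absorbed path of length $\Lambda$, the shift contribution falls from $L\Lambda$ to $O(L^2\Lambda^2/\sqrt K)$. For $p$ parameters, a sampling contribution of $\epsilon$ needs $\tilde O(K^{3/2}p/\epsilon)$ examples per domain, compared with $\tilde O(K^2p/\epsilon^2)$ in (1).
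- **Optimality.** The best worst-case amplification of source risk over all monotone filters is $\Theta(\sqrt K)$. Preset thresholds, percentile schedules and unfiltered training all fail to attain it (Theorem 3).

## 2 RELATED WORK

**Gradual domain adaptation.** Kumar et al. (2020) prove a bound $e^{O(K)}(\mathcal E_{\mu_0}(h_0)+\tilde O(M^{-1/2}))$ for unfiltered hard-label self-training under a margin assumption. Without shift, they bound the amplification of the source risk by $K+1$. Wang et al. (2022) and He et al. (2024) obtain excess risk $\tilde O(\Lambda+K/\sqrt M)$, where $\Lambda$ is the Wasserstein path length. Their loss is Lipschitz in the teacher's output, which excludes hard labels. The recent bound of Huang et al. (2026) also sums consecutive distances. Saberi et al. (2024) prevent error propagation by distributionally robust optimization over a known family of distributions. We need no such family.

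**Self-training and soft filtering.** Soft confidence weights are used in SoftMatch (Chen et al., 2023). The mean acceptance rule of our filter is the linear weight of self-paced learning (Jiang et al., 2014). Meng et al. (2015) show that training with such weights is majorization–minimization of a concave latent loss. Our potential $\varphi$ is their latent loss, and the nonnegativity of the remainder $D$ in Appendix A is essentially their observation. What we add is quantitative control of this remainder, its use to bound the true risk under shift, and the matching lower bound.

**Proof techniques.** Summing squared increments against a potential is standard for minimizing movements (Ambrosio et al., 2005). Our count of label changes adapts a Cauchy–Schwarz argument from phase-field models (Bronsard and Kohn, 1991). Absorbing sampling fluctuations into a quadratic term is the offset method (Liang et al., 2015). Theorem 2 uses the monotonicity behind the concentration step of least trimmed squares (Rousseeuw and Van Driessen, 2006).

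## 3 SETUP AND NOTATION

The domains $\mu_0,\dots,\mu_K$ are distributions on $\mathcal X\times[C]$, with $\mathcal X\subseteq\mathbb R^d$. The learner starts from $h_0\in\mathcal H$ with $\|h_0\|\le B$. In round $k$ it receives $M_k$ fresh i.i.d. inputs from $\mu_k$. We assume throughout that the relevant minimizers exist and that suprema are measurable.

Write $\ell_h(x):=(\ell(h(x),y))_{y\in[C]}\in[0,1]^C$, and let each coordinate be $L$-Lipschitz in $x$. The predicted label $\hat y_h(x)$ minimizes $\ell_h(x)_y$ over $y$. The pseudo-label in round $k$ is $\tilde y_k:=\hat y_{h_{k-1}}$.

The distance $W_1$ between domains uses the cost $|x-x'|+L^{-1}\mathbf 1\{y\ne y'\}$. Some charge for changing labels is also implicit in the proof of (1). We write $W_1^X\le W_1$ for the distance between input marginals.

**Assumption 1 (Exclusive loss).** *For all $h$, $x$ and $y\neq y'$, we have $\ell_h(x)_y+\ell_h(x)_{y'}\ge1$.*

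This is a condition on the loss alone. It holds for $1-h_y(x)$, for the clipped cross-entropy $\min\{1,-\log h_y(x)\}$, and for the ramp loss of the logit margin.

**Definition 1 (Risk and uncertainty).** *The risk is $\mathcal E_\mu(h):=\mathbb E_\mu\,\ell_h(X)_Y$. The uncertainty of $h$ at $x$ is $u_h(x):=\min_y\ell_h(x)_y$. The source uncertainty is*
$$U_0:=\mathbb E_{\mu_0}u_{h_0}\le\mathcal E_{\mu_0}(h_0).$$

**Filtering rule and training.** For each input $x_i$ in round $k$, draw an independent $\theta_i\sim\mathrm{Unif}[0,\frac12]$ and set

$$
\mathsf A_k(x_i):=\mathbf 1\{u_{h_{k-1}}(x_i)<\theta_i\},\qquad
h_k\in\arg\min_{h\in\mathcal H}\Big\{\frac1{M_k}\sum_{i=1}^{M_k}\mathsf A_k(x_i)\,\ell_h(x_i)_{\tilde y_k(x_i)}+\lambda\|h\|^2\Big\}. \tag{2}
$$

For the loss $1-h_y$, this is confidence filtering with a threshold uniform on $[\frac12,1]$. For the ramp loss, it is margin filtering with such a threshold. The retained set is $\tilde S_k$, and $n_k:=|\tilde S_k|$.

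**Definition 2 (Coverage and pseudo-label error; Heidarizadeh et al., 2026).** *For any filter, let $\rho_k:=\mathbb E_{\mu_k}\mathsf A_k$ and $\widehat{\mathcal E}_k(h):=\mathbb E_{\mu_k}[\mathsf A_k\,\ell_h(X)_{\tilde y_k(X)}]$, and set*
$$
\varepsilon_k:=\max_{h\in\{h_{k-1},h_k\}}\big|\mathbb E_{\mu_k}[\mathsf A_k\,\ell_h(X)_Y]-\widehat{\mathcal E}_k(h)\big|.
$$

**Definition 3 (Shift cost).** *The shift cost of round $k$ is*
$$
\sigma_k:=\inf\ \mathbb E\Big[\,|\ell_g(X')-\ell_{h_{k-1}}(X)|_\infty+|\ell_{h_{k-1}}(X')-\ell_{h_{k-1}}(X)|_\infty^2+\mathbf 1\{Y\ne Y'\}\Big].
$$
*The infimum is over couplings of $(X,Y)\sim\mu_{k-1}$ with $(X',Y')\sim\mu_k$, and over $g\in\mathcal H$ with $\|g\|\le\|h_{k-1}\|$.*

The first term measures the part of the shift that a change of model cannot undo. The shift itself appears only squared. The learner needs to know neither the coupling nor $g$. Lemma 1 below shows that always $\sigma_k\le2LW_1(\mu_k,\mu_{k-1})$.

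**Definition 4 (Sampling cost).** *Fix $\delta\in(0,1)$. The sampling costs $\xi_1,\dots,\xi_K$ are given by either of the following choices.*

*(i) If the empirical Rademacher complexity satisfies $\widehat{\mathfrak R}_{\tilde S_k}(\ell\circ\mathcal H)\le C_r/\sqrt{n_k}$, as assumed in (1), take*
$$\xi_k:=\frac{C_\delta}{\sqrt{M_k}},\qquad C_\delta:=4C_r+6\sqrt{\frac{\log(4K/\delta)}2}.$$

*(ii) If $\mathcal H$ contains a $(1/M_k)$-net of size $\mathcal N_k$ for the distance $\sup_x|\ell_h(x)-\ell_{h'}(x)|_\infty$, take*
$$\xi_k:=\frac{4\big(1+\log(2K\mathcal N_k/\delta)\big)}{M_k}.$$

The constant $C_\delta$ is that of (1), with $\delta$ halved to cover deviations of both signs. For a Lipschitz parametrization by a bounded subset of $\mathbb R^p$, we have $\log\mathcal N_k=O(p\log M_k)$.

## 4 GENERALIZATION BOUND WITHOUT PSEUDO-LABELING ERROR

**Theorem 1 (Generalization bound for randomized thresholds).** *Let Assumption 1 hold, let $h_1,\dots,h_K$ be given by (2), and define the budget*
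$$
\mathcal B:=U_0+\lambda B^2+2\sum_{k=1}^K(\sigma_k+\xi_k).
$$
*With probability at least $1-\delta$,*
$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le\big(18\sqrt K+25\big)\,\mathcal B, \tag{3}
$$
*and also*
$$
\mathcal E_{\mu_K}(h_K)\le(1-\rho_K)+\varepsilon_K+2\mathcal B. \tag{4}
$$
*If the averages in (2) are replaced by expectations, both bounds hold with $\xi_k=0$.*

Inequality (3) is the main result. It needs no calibration, margin-decay or score-tail condition. Inequality (4) shows that if a pseudo-label error term is allowed, as in (1), then the last round's term suffices and the factor $\sqrt K$ disappears.

The proof, in Appendix A, tracks the potential $\mathbb E\,\bar u(1-\bar u)$, where $\bar u=\min\{u_h,\frac12\}$. Up to a constant, the expected training loss equals this potential plus a remainder that behaves like a squared distance from the teacher. The remainder limits how fast predictions move and absorbs sampling noise. It also makes it cheap to follow a small shift. A prediction can then change either quickly, which uses up budget, or slowly, which keeps the point uncertain for many rounds. Balancing the two gives $\sqrt K$.

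A simpler potential improves (1) for deterministic filters. Say that a filter *ranks by uncertainty* if $u_{h_{k-1}}(x)\le u_{h_{k-1}}(x')$ whenever $x$ is accepted and $x'$ is rejected. Confidence thresholds do so when the loss is a nonincreasing function of $h_y$. Margin thresholds do so when it is a nonincreasing function of the margin.

**Theorem 2 (Generalization bound for deterministic thresholds).** *Suppose that each filter ranks by uncertainty, has $\rho_k>0$, and is fixed before its batch is drawn. As in (1), let $h_k$ minimize the average loss on $\tilde S_k$ plus $\lambda\|h\|^2$, let $\|h_k\|\le B$, and assume the Rademacher condition of Definition 4(i). Put*
$$V:=(1-\rho_K)+\sum_{k=2}^K(\rho_k-\rho_{k-1})_+.$$
*With probability at least $1-\delta$,*
$$
\mathcal E_{\mu_K}(h_K)-U_0\le V+\varepsilon_K+(\rho_1+V)\lambda B^2+\sum_{k=1}^K\Big(\frac{C_\delta}{\sqrt{n_k}}+LW_1^X(\mu_k,\mu_{k-1})\Big).
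$$

Theorem 2 does not use Assumption 1. Since $V\le\sum_k(1-\rho_k)$ and $\rho_1+V\le K$, each term is at most its counterpart in (1).

**Remark 1 (Coverage).** For nondecreasing coverage, $V=1-\rho_1$. With $\rho_k=1-c/k$, the sum $\sum_k\big((1-\rho_k)+2\varepsilon_k+\lambda B^2\big)$ in (1) is thus replaced by $c+\varepsilon_K+\lambda B^2$. Theorem 3 shows that $\varepsilon_K$ cannot be dropped for these filters.

## 5 CONTROL OF THE SHIFT COST

We now bound $\sigma_k$ and obtain guarantees that no bound linear in the path length can give. The proofs are in Appendix B.

### 5.1 Absorbed Shifts

**Definition 5 (Absorbed map).** *The class $\mathcal H$ absorbs a map $T:\mathcal X\to\mathcal X$ if, for each $h\in\mathcal H$, some $g\in\mathcal H$ satisfies $g\circ T=h$ and $\|g\|\le\|h\|$. We write $T_\#\mu$ for the law of $(TX,Y)$ when $(X,Y)\sim\mu$.*

For example, take linear models or networks whose first layer $x\mapsto Wx$ is constrained and penalized through its Frobenius norm. They absorb every orthogonal map, by $W\mapsto WT^{-1}$.

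**Lemma 1 (Shift control).** *Always $\sigma_k\le2LW_1(\mu_k,\mu_{k-1})$. If $\mathcal H$ absorbs $T$, then*
$$
\sigma_k\le2L^2\,\mathbb E_{\mu_{k-1}}|TX-X|^2+3L\,W_1(\mu_k,T_\#\mu_{k-1}).
$$

**Corollary 1 (Vanishing shift contribution).** *In Theorem 1, suppose that $\mu_k=(T_k)_\#\mu_{k-1}$ for unknown absorbed maps with $\mathbb E_{\mu_{k-1}}|T_kX-X|^2\le(\Lambda/K)^2$. Let $M_k=M$ and $\mathcal N_k=\mathcal N$. With probability at least $1-\delta$,*
$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le43\Big(\sqrt K\,(U_0+\lambda B^2)+\frac{4L^2\Lambda^2}{\sqrt K}+\frac{8K^{3/2}\big(1+\log(2K\mathcal N/\delta)\big)}{M}\Big).
$$

**Remark 2 (Comparison).** When the path has Wasserstein length $\Lambda\ge1/L$, bound (1) and the bounds of Wang et al. (2022) and He et al. (2024) are vacuous for every $K$ and $M$. Corollary 1 with $\lambda=0$, $K\asymp L^2\Lambda^2/U_0$ and large $M$ gives excess risk $O(L\Lambda\sqrt{U_0})$. This tends to zero with the source uncertainty, for a path of any fixed length.

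### 5.2 Softmax Models

A softmax output changes little at points where it is confident. This gives a bound linear in $U_0$.

**Corollary 2 (Softmax models).** *Let $\ell=1-h_y$. Suppose every $h\in\mathcal H$ has the form $\mathrm{softmax}(f)$ with $|f(x)-f(x')|_\infty\le R|x-x'|$. Suppose $\mu_k=(T_k)_\#\mu_{k-1}$ for absorbed maps with $\sup_x|T_kx-x|\le\Delta_k\le1/(2R)$. With probability at least $1-\delta$, the classifiers (2) satisfy*
$$
\mathcal E_{\mu_K}(h_K)-\mathcal E_{\mu_0}(h_0)\le43\sqrt K\,\exp\Big(128R^2\sum_k\Delta_k^2\Big)\Big(U_0+\lambda B^2+2\sum_k\xi_k\Big).
$$
*In particular, if $\Delta_k=\Lambda/K$, $R\Lambda\ge1$ and $K=\lceil128R^2\Lambda^2\rceil$, the factor in front of the last bracket is $O(R\Lambda)$.*

The bound of Kumar et al. (2020) concerns the ramp loss and assumes separable domains in place of absorbed maps. It needs $K>R\Lambda$ steps, so its factor is $e^{\Omega(R\Lambda)}$. No learner can improve the order of the factor in Corollary 2.

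**Proposition 1 (The factor $R\Lambda$ is necessary).** *Let $R\ge1$, $0<\Lambda\le\pi/2$, $K\ge 2R\Lambda$ and $Re^{-R/\sqrt2}\le\nu\le1$. There are two paths satisfying the hypotheses of Corollary 2 with $\Delta_k=\Lambda/K$, a common source, and $\mathcal E_{\mu_0}(h_0)\le3\nu/R$, such that every learner has expected target risk at least $\nu\Lambda/\pi$ on one of them.*

### 5.3 Methodology

Rule (2) has no threshold schedule to tune and uses no knowledge of $K$, $L$ or the shifts. It can also be derandomized by replacing $\mathsf A_k(x)$ with its mean $(1-2u_{h_{k-1}}(x))_+$. This preserves the expectations in the proof and does not increase the second moments. Theorem 1 with choice (ii) of $\xi_k$ therefore holds for the weighted version as well.

## 6 LOWER BOUNDS

A *monotone filter* accepts $x$ in round $k$ with probability $w_k(u_{h_{k-1}}(x))$, where $w_k$ is nonincreasing and gives positive coverage. The function $w_k$ may depend on the whole history and on the distributions. This covers deterministic thresholds, percentile rules with random tie-breaking, soft confidence weights and rule (2).

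**Theorem 3 (Limits of filtering).** *Let $K\ge1$ and $0<e_0\le1$. Consider binary self-training on the population, with $\ell=1-h_y$ and $\lambda=0$. In each case below there is an instance with $L=1$, $|\mathcal H|\le K+1$, $\mu_0=\dots=\mu_K$ and $\mathcal E_{\mu_0}(h_0)\le e_0$ on which the stated bound holds.*

*(a) For all monotone filters simultaneously,*
$$\mathcal E_{\mu_K}(h_K)\ge\tfrac1{16}\min\{\sqrt K e_0,\tfrac12\}.$$
*The same bound holds on an instance with shift, in which $\mathcal E_{\mu_0}(h_0)=0$ and $\sum_kW_1(\mu_k,\mu_{k-1})\le e_0$.*

*(b) For any given confidence thresholds $\tau_1,\dots,\tau_K\in(\frac12,1)$, and also for unfiltered training,*
$$\mathcal E_{\mu_K}(h_K)\ge\tfrac16\min\{Ke_0,1\}.$$

*(c) For any given percentile schedule with rejection rates $r_k\in(0,1)$, and any $1\le N\le K$ with $\sum_{k\le N}r_k<1$,*
$$\mathcal E_{\mu_K}(h_K)\ge\sum_{k\le N}r_k-e_0.$$

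Without shift, Theorem 1 gives target risk at most $44\sqrt K e_0$ for rule (2). Part (a) shows that this is optimal up to a constant, and that the factor $\sqrt K$ is also needed on general shifts. Parts (b) and (c) show that the usual filters do not satisfy (3). In particular, the schedule $r_k=c/k$ can lose about $c\log K$, until the risk saturates, even with no shift and arbitrarily small source risk. The proof is in Appendix C.

## 7 CONCLUSION

Randomizing the confidence threshold gives a generalization bound for gradual self-training with no pseudo-label error or coverage term. Among monotone filters, its amplification factor $\sqrt K$ is the best possible. It also yields fast sampling rates and a second-order charge for absorbed shifts.

**Limitations and directions.** Inequality (3) is not smaller than (1) on every instance, because its factor $\sqrt K$ also multiplies the unabsorbed shift and the sampling cost. Theorem 3(a) shows that this is necessary for the shift. We have not shown that the sampling term is optimal. The instances in Theorem 3 have dimension up to $K+1$ and use population training, and special hypothesis classes may behave better. Like (1), our bounds assume exact minimization. We report no experiments.

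# Supplementary Materials

## A Proofs of the Generalization Bounds

We use two standard results for an i.i.d. sample of size $M$. Here $P$ denotes expectation and $P_M$ the sample mean.

- **Rademacher bound** (Mohri et al., 2018, Theorem 3.3, applied to $\mathcal F$ and $1-\mathcal F$). For a class $\mathcal F$ of $[0,1]$-valued functions, with probability at least $1-\delta'$,
$$\sup_{F\in\mathcal F}|(P-P_M)F|\le2\widehat{\mathfrak R}(\mathcal F)+3\sqrt{\log(4/\delta')/(2M)}.$$
- **Bernstein's inequality.** If $|Z|\le1$, then with probability at least $1-2e^{-t}$,
$$|(P-P_M)Z|\le\sqrt{2t\,PZ^2/M}+4t/(3M).$$

### A.1 The potential and its remainder

Let $\mathcal L:=\{a\in[0,1]^C:a_y+a_{y'}\ge1\text{ for all }y\ne y'\}$. For $a\in\mathcal L$, define
$$
u(a):=\min_ya_y,\qquad w(a):=(1-2u(a))_+,\qquad v(a):=\big((1-2a_y)_+\big)_{y\in[C]},\qquad\varphi(a):=\frac{1-w(a)^2}4.
$$
At most one coordinate of $v(a)$ is nonzero, and $|v(a)|=w(a)$. The potential $\varphi$ equals $u(1-u)$ for $u\le\frac12$ and equals $\frac14$ otherwise. Hence $u/4\le\varphi\le u$, and $\varphi$ is $1$-Lipschitz for $|\cdot|_\infty$. Define the remainder $D$ by
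$$
\langle v(a),b-a\rangle=\varphi(b)-\varphi(a)+D(a,b). \tag{5}
$$

**Lemma 2 (Remainder bounds).** *Let $a,b\in\mathcal L$, and let $y$ minimize $a_y$. Then*
$$
\tfrac14|v(a)-v(b)|^2\le D(a,b)\le|a-b|_\infty^2,\qquad w(a)\,(b_y-a_y)^2\le2D(a,b).
$$

*Proof.* Put $w=w(a)$, $w'=w(b)$ and $z=1-2b_y\in[-1,1]$. If $w>0$, then $b_y-a_y=(w-z)/2$. So in all cases $\langle v(a),b-a\rangle=w(w-z)/2$, and
$$
4D=w^2+w'^2-2wz.
$$
Since $|v(a)-v(b)|^2=w^2+w'^2-2wz_+$, the lower bound follows.

For $y'\ne y$ we have $1-2b_{y'}\le-z$. Therefore $z_+\le w'\le|z|$. If $w>0$, this gives $4D\le(w-z)^2=4(b_y-a_y)^2$. If $w=0$, then $4D=|v(b)-v(a)|_\infty^2\le4|a-b|_\infty^2$. This proves the upper bound.

The last claim is equivalent to $w(w-z)^2\le8D$. If $z\ge0$, then $w'=z$ and $4D=(w-z)^2$, which suffices. If $z<0$, then
$$w(w-z)^2\le2w(w+|z|)\le2(w^2+2w|z|)\le8D.\qquad\square$$

Now set
$$
\Phi_k(h):=\mathbb E_{\mu_k}\varphi(\ell_h(X)),\qquad\mathcal D_k(h):=\mathbb E_{\mu_k}D\big(\ell_{h_{k-1}}(X),\ell_h(X)\big).
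$$
In round $k$, condition on the past and let
$$Z_h:=\mathsf A_k(X)\big(\ell_h(X)-\ell_{h_{k-1}}(X)\big)_{\tilde y_k(X)}.$$
An input $x$ is accepted with probability $w(\ell_{h_{k-1}}(x))$. Thus (5) and Lemma 2 give
$$
PZ_h=\Phi_k(h)-\Phi_k(h_{k-1})+\mathcal D_k(h),\qquad PZ_h^2\le2\mathcal D_k(h). \tag{6}
$$

**Lemma 3 (Sampling).** *With probability at least $1-\delta$, for all $k\le K$ and all $h\in\mathcal H$,*
$$
|(P-P_{M_k})Z_h|\le\tfrac12\mathcal D_k(h)+\xi_k.
$$

*Proof.* Fix $k$, condition on the past, and write $M=M_k$. It suffices to bound the failure probability by $\delta/K$.

(i) On the full batch, the class $\{\mathsf A_k\,\ell_h(\cdot)_{\tilde y_k}:h\in\mathcal H\}$ has empirical Rademacher complexity at most $(n_k/M)\,C_r/\sqrt{n_k}\le C_r/\sqrt M$. The complexity is zero if $n_k=0$. By the Rademacher bound with $\delta'=\delta/K$, all deviations in this class are at most $C_\delta/(2\sqrt M)$. Each $Z_h$ is a difference of two members of the class.

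(ii) Put $t=\log(2K\mathcal N_k/\delta)$. By Bernstein's inequality, (6) and a union bound, every $h$ in the net satisfies
$$
|(P-P_M)Z_h|\le2\sqrt{\frac{t\,\mathcal D_k(h)}M}+\frac{4t}{3M}\le\frac12\mathcal D_k(h)+\frac{10t}{3M}.
$$
Replacing an arbitrary $h$ by its nearest net point changes $(P-P_M)Z_h$ by at most $2/M$. By (5), it changes $\mathcal D_k(h)$ by at most $2/M$. The inequality therefore extends to $\mathcal H$ with an extra $3/M$, and $(10t/3+3)/M\le\xi_k$. $\square$

### A.2 Proof of Theorem 1

Work on the event of Lemma 3. For population training, its inequality holds trivially with $\xi_k=0$.

For each $k$, choose a coupling and a model $g$ attaining $\sigma_k$. If the infimum is not attained, use choices within $\eta$ of it and let $\eta\downarrow0$ in the resulting inequalities. Within round $k$, write
$$
a=\ell_{h_{k-1}}(X'),\quad b=\ell_{h_{k-1}}(X),\quad c=\ell_g(X'),\qquad\alpha=|c-b|_\infty,\quad\beta=|a-b|_\infty.
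$$
Then $\sigma_k=\mathbb E[\alpha+\beta^2+\mathbf 1\{Y\ne Y'\}]$.

**Step 1: the budget inequality.** By (2),
$$P_{M_k}Z_{h_k}+\lambda\|h_k\|^2\le P_{M_k}Z_g+\lambda\|g\|^2.$$
Applying Lemma 3 and (6) to both sides gives
$$
\Phi_k(h_k)+\tfrac12\mathcal D_k(h_k)+\lambda\|h_k\|^2\le\Phi_k(g)+\tfrac32\mathcal D_k(g)+\lambda\|h_{k-1}\|^2+2\xi_k. \tag{7}
$$
By (5) and Lemma 2,
$$
\varphi(c)+D(a,c)=\varphi(b)+D(a,b)+\langle v(a),c-b\rangle\le\varphi(b)+\beta^2+\alpha.
$$
Also $\frac12D(a,c)\le\frac12(\alpha+\beta)^2\le\alpha+\beta^2$, because $\alpha\le1$. Adding these and taking expectations,
$$\Phi_k(g)+\tfrac32\mathcal D_k(g)\le\Phi_{k-1}(h_{k-1})+2\sigma_k.$$
Insert this in (7), sum over rounds, and use $\Phi_0(h_0)\le U_0$. For every $0\le j\le K$,
$$
\Phi_j(h_j)+\frac12\sum_{k=1}^j\mathcal D_k(h_k)\le\mathcal B_j:=U_0+\lambda B^2+2\sum_{k=1}^j(\sigma_k+\xi_k)\le\mathcal B. \tag{8}
$$

**Step 2: a surrogate for the risk.** Let $J_k:=\mathbb E_{\mu_k}\min\{1,2\ell_{h_k}(X)_Y\}^2$. For every $r\in\mathcal L$ and every label $y$,
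$$\big|\min\{1,2r_y\}^2-r_y\big|\le u(r).$$
Indeed, if $r_y<\frac12$, then $r_y=u(r)$ and $|4r_y^2-r_y|\le r_y$. If $r_y\ge\frac12$, then $1-r_y$ is at most every coordinate of $r$. Using $u\le4\varphi$ and (8), we obtain
$$
|J_0-\mathcal E_{\mu_0}(h_0)|\le U_0\le\mathcal B,\qquad|J_K-\mathcal E_{\mu_K}(h_K)|\le4\mathcal B. \tag{9}
$$

**Step 3: growth of the surrogate.** Under the coupling of round $k$, put
$$s=1-v(b)_Y,\qquad s'=1-v(\ell_{h_k}(X'))_{Y'},\qquad d_k=|s'-s|.$$
Then $J_{k-1}=\mathbb Es^2$ and $J_k=\mathbb Es'^2$.

If $s=1$, then $s'^2-s^2\le0$. If $s<1$, then $Y$ is the nonzero coordinate of $v(b)$, so
$$s^2=(1-w(b))^2\le1-w(b)^2=4\varphi(b).$$
In both cases $s'^2-s^2\le4\sqrt{\varphi(b)}\,d_k+d_k^2$. By Cauchy–Schwarz and (8),
$$
J_k-J_{k-1}\le4\sqrt{\mathcal B\,\mathbb Ed_k^2}+\mathbb Ed_k^2. \tag{10}
$$
On $\{Y=Y'\}$, the triangle inequality through $v(a)_Y$ and Lemma 2 give
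$$d_k\le2\sqrt{D(a,\ell_{h_k}(X'))}+2\beta.$$
On the complement, $d_k\le1$. Hence $\mathbb Ed_k^2\le8(\mathcal D_k(h_k)+\sigma_k)$, and (8) yields
$$\sum_k\mathbb Ed_k^2\le16\mathcal B+4\mathcal B=20\mathcal B.$$
Summing (10) and applying Cauchy–Schwarz over $k$,
$$
J_K-J_0\le4\sqrt{20K}\,\mathcal B+20\mathcal B\le(18\sqrt K+20)\,\mathcal B.
$$
Together with (9), this proves (3).

**Step 4: the last-round bound.** For $a\in\mathcal L$, we have $\langle v(a),a\rangle-\varphi(a)=-(1-w(a))^2/4\le0$. So (5) and (8) give
$$\widehat{\mathcal E}_K(h_K)\le\Phi_K(h_K)+\mathcal D_K(h_K)\le2\mathcal B.$$
For any filter, splitting the risk over rejected and accepted points gives
$$
\mathcal E_{\mu_K}(h_K)\le(1-\rho_K)+\varepsilon_K+\widehat{\mathcal E}_K(h_K). \tag{11}
$$
This proves (4). $\square$

### A.3 Proof of Theorem 2

Define
$$G_k(h,\rho):=\max_{\theta\in[0,1]}\big\{\rho\theta-\mathbb E_{\mu_k}(\theta-u_h)_+\big\}.$$
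This function is nondecreasing and $1$-Lipschitz in $\rho$. Since $u_h$ is $L$-Lipschitz, $|G_k-G_{k-1}|\le LW_1^X(\mu_k,\mu_{k-1})$.

Any indicator $\mathsf A$ satisfies $\mathsf Au_h\ge\mathsf A\theta-(\theta-u_h)_+$. Equality holds if $u_h\le\theta$ on accepted points and $u_h\ge\theta$ on rejected points. By the ranking assumption, such a $\theta$ exists for $\mathsf A_k$ and $h_{k-1}$. Consequently,
$$
\widehat{\mathcal E}_k(h_k)\ge\mathbb E_{\mu_k}[\mathsf A_ku_{h_k}]\ge G_k(h_k,\rho_k),\qquad\widehat{\mathcal E}_k(h_{k-1})=G_k(h_{k-1},\rho_k).
$$
For $k\ge2$, it follows that
$$
\widehat{\mathcal E}_k(h_{k-1})\le\widehat{\mathcal E}_{k-1}(h_{k-1})+(\rho_k-\rho_{k-1})_++LW_1^X(\mu_k,\mu_{k-1}). \tag{12}
$$
For $k=1$, we have directly $\widehat{\mathcal E}_1(h_0)\le U_0+LW_1^X(\mu_1,\mu_0)$.

Given the past and $n_k$, the retained inputs are i.i.d. from $\mu_k$ conditioned on acceptance. If some $n_k=0$, the claimed bound is vacuous. By the Rademacher bound, with probability at least $1-\delta$, the average loss of every $h$ on every nonempty $\tilde S_k$ is within $C_\delta/(2\sqrt{n_k})$ of $\widehat{\mathcal E}_k(h)/\rho_k$. Comparing the minimizer $h_k$ with $h_{k-1}$ gives
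$$
\widehat{\mathcal E}_k(h_k)\le\widehat{\mathcal E}_k(h_{k-1})+\frac{C_\delta}{\sqrt{n_k}}+\lambda\rho_k\big(\|h_{k-1}\|^2-\|h_k\|^2\big). \tag{13}
$$
Summation by parts shows that
$$\sum_k\rho_k\big(\|h_{k-1}\|^2-\|h_k\|^2\big)\le B^2\Big(\rho_1+\sum_{k\ge2}(\rho_k-\rho_{k-1})_+\Big)\le(\rho_1+V)B^2.$$
Chain (12) and (13) over all rounds, and apply (11). $\square$

## B Proofs for Section 5

We keep the notation $\alpha,\beta$ of Appendix A.2.

**Proof of Lemma 1.** Taking $g=h_{k-1}$ gives $\alpha=\beta\le\min\{1,L|X-X'|\}$. Thus $\alpha+\beta^2\le2L|X-X'|$, which proves the first claim.

For the second, take $g$ with $g\circ T=h_{k-1}$ and $\|g\|\le\|h_{k-1}\|$. Couple $(X,Y)$ and $(X',Y')$ so that $(TX,Y)$ and $(X',Y')$ are optimally coupled. Put $r=L|X'-TX|$. Then $\alpha\le r$ and $\beta\le\min\{1,r\}+L|TX-X|$. Hence
$$\alpha+\beta^2\le3r+2L^2|TX-X|^2.$$
Add $\mathbf 1\{Y\ne Y'\}$ and take expectations. $\square$

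**Proof of Corollary 1.** Lemma 1 gives $\sum_k\sigma_k\le2L^2\Lambda^2/K$. Apply (3) with choice (ii) of $\xi_k$, and use $18\sqrt K+25\le43\sqrt K$. $\square$

**Proof of Corollary 2.** Write $h=h_{k-1}$. Use the coupling $(X',Y')=(T_kX,Y)$ and the model $g$ from Definition 5, so that $\alpha=0$.

Each ratio $h_y(X')/h_y(X)$ lies in $[e^{-2R\Delta_k},e^{2R\Delta_k}]$. The probabilities of the labels other than $\hat y_h(X)$ sum to $u_h(X)$, so their absolute changes sum to at most $(e^{2R\Delta_k}-1)u_h(X)$. This also bounds the change of the remaining coordinate. Since $2R\Delta_k\le1$, we get $\beta\le4R\Delta_ku_h(X)$.

Now $u^2\le u\le4\varphi$ and (8) imply $\sigma_k\le64R^2\Delta_k^2\mathcal B_{k-1}$. Therefore
$$\mathcal B_k\le(1+128R^2\Delta_k^2)\,\mathcal B_{k-1}+2\xi_k.$$
Iterate this inequality and apply (3). $\square$

**Proof of Proposition 1.** Let $\mathcal X$ be the unit sphere in $\mathbb R^3$. Use the logits $(\langle\omega,x\rangle,0)$ for the labels $+$ and $-$, with $\|h\|:=|\omega|\le R$. The source puts mass $\nu$ uniformly on the equator, labeled by the sign of $x_1$. It puts mass $1-\nu$ on the two poles, labeled by the sign of $x_3$.

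Let $h_0$ have $\omega=R(1,0,1)/\sqrt2$. For a uniform angle $\vartheta$ and $t>0$, the inequality $\sin s\ge2s/\pi$ on $[0,\pi/2]$ gives $\mathbb Ee^{-t|\cos\vartheta|}\le1/t$. The source risk is thus at most $\sqrt2\,\nu/R+e^{-R/\sqrt2}\le3\nu/R$.

The two paths rotate about the polar axis by $+\Lambda/K$ and $-\Lambda/K$ per round. The learner's observations have the same law on both. The two target labelings disagree on mass $2\nu\Lambda/\pi$, and there the two losses of any prediction sum to $1$. The two expected risks therefore sum to at least $2\nu\Lambda/\pi$. $\square$

## C Proofs for Section 6

In all instances, inputs are vectors $x=(x_0,x_1,\dots)$ with coordinates in $[0,1]$. The hypotheses are $g_j(x)=(1-x_j,x_j)$, and $h_0=g_0$. Thus $g_j$ has loss $x_j$ on label 1, loss $1-x_j$ on label 2, and uncertainty $\min\{x_j,1-x_j\}$. The distributions consist of finitely many atoms $x^{(i)}$. True labels are 1 unless stated otherwise. The training objective in round $k$ is $\widehat{\mathcal E}_k$.

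### C.1 Proof of Theorem 3(a)

Let $m$ be the largest odd integer with $m\le\sqrt K$, so that $m\ge\sqrt K/3$. Set
$$
\eta=\frac12\min\Big\{e_0,\frac1{2\sqrt K}\Big\},\qquad s=\frac{1-2\eta}m,\qquad q=\frac{m\eta}{2K}.
$$
For $i=1-m,\dots,K-1$, place mass $q$ at the point
$$
x^{(i)}_j=\eta+s\min\{m,(j-i)_+\},\qquad0\le j\le K.
$$
These *moving atoms* have total mass at most $2Kq=m\eta\le\frac14$. Place the remaining mass $b\ge\frac12$ at a *reservoir* with $x_j=\eta(1-j/K)$.

Under each $g_j$, exactly one moving atom sits at each level $\eta+ts$, $1\le t\le m-1$. The other $K$ moving atoms have uncertainty $\eta$. So the multiset of uncertainties of the moving atoms does not depend on $j$.

Fix a round with teacher $g_j$ and acceptance function $w$. The reservoir has the least uncertainty. Its acceptance probability $w_*$ is therefore the largest, and it is positive.

*Every $g_{j'}$ with $j'<j$ is strictly worse than $g_j$.* The function $F(u)=\int_0^uw$ is concave, with supergradient $w(u)$ at $u$. Consider a moving atom with uncertainty $u$ under $g_j$ and $u'$ under $g_{j'}$. On passing from $g_j$ to $g_{j'}$, its weighted pseudo-label loss changes by at least
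$$w(u)(u'-u)\ge F(u')-F(u).$$
The right sides sum to zero over the moving atoms. The loss on the reservoir strictly increases.

*If $j<K$, then $g_{j+1}$ is strictly better than $g_j$.* The moving atoms that change level are those with $t=j-i\in\{0,\dots,m-1\}$.

- For $t<m/2$, the pseudo-label is 1, and the loss rises by $s$ with weight $w(\eta+ts)$.
- For $t>m/2$, the pseudo-label is 2, and the loss falls by $s$ with weight $w(\eta+(m-t)s)$.

The terms $t$ and $m-t$ cancel, leaving only $t=0$. Including the reservoir, the objective changes by
$$
qs\,w(\eta)-\frac{bw_*\eta}K<w_*\Big(\frac qm-\frac\eta{2K}\Big)=0.
$$

The index therefore increases in each round until it reaches $K$, and then stays there. Hence $h_K=g_K$.

The source risk is at most $\eta+mq\le\frac32\eta\le e_0$. Under $g_K$, exactly $K$ moving atoms have loss $1-\eta$. The target risk is thus at least
$$Kq(1-\eta)\ge\tfrac38m\eta\ge\tfrac18\sqrt K\eta=\tfrac1{16}\min\{\sqrt Ke_0,\tfrac12\}.$$

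For the variant with shift, change only $\mu_0$, by setting the coordinate $x_0$ of every atom to zero. Then $g_0$ has source risk zero, and $W_1(\mu_0,\mu_1)\le\mathbb E_{\mu_1}x_0\le e_0$. The run is unchanged. $\square$

### C.2 Proof of Theorem 3(b)

**Preset thresholds.** Put $\theta_k=1-\tau_k\in(0,\frac12)$ and $\theta_{K+1}=\theta_K$. Round $k$ accepts exactly the points with uncertainty at most $\theta_k$. Let $\kappa=(9/16)^{1/K}$, and choose $\theta_k'$ with $\theta_k<\theta_k'<\min\{\frac12,\theta_k/\kappa\}$. For $i=-1,\dots,K-1$ and $0\le j\le K$, define
$$
x^{(i)}_j=\begin{cases}0,&j<i,\\ \theta'_{j+1},&j=i,\\ 1-\theta_{j+1},&j=i+1,\\ 1,&j>i+1.\end{cases}
$$
Atom $-1$ has true label 2. For a scale $t>0$, the masses are
$$
\pi_{-1}=\pi_0=\frac t{\theta_1},\qquad\pi_{j+1}\theta_{j+2}=\kappa\,\pi_{j-1}\theta_{j+1}\quad(0\le j\le K-2).
$$
Let $S=\sum_{i=0}^{K-1}\pi_i$, which is proportional to $t$. Take the largest $t\le e_0/3$ with $S\le\frac12$. The atoms have total mass at most $2S\le1$. Put the rest at the origin, where every hypothesis has zero loss. The source risk is $t+t\theta_1'/\theta_1\le3t\le e_0$.

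Suppose the teacher in round $j+1$ is $g_j$. Atom $j$ is rejected. Atoms $i<j$ are accepted with pseudo-label 2, and atoms $i>j$ with pseudo-label 1.

- The objective of $g_{j+1}$ is $\pi_{j+1}\theta'_{j+2}$, or zero if $j=K-1$. In either case it is less than $\pi_{j-1}\theta_{j+1}$.
- For $j'\le j$, atom $j-1$ alone contributes at least $\pi_{j-1}\theta_{j+1}$ to the objective of $g_{j'}$.
- For $j'\ge j+2$, atom $j+1$ alone contributes more than $\pi_{j+1}/2>\pi_{j+1}\theta'_{j+2}$.

So $h_{j+1}=g_{j+1}$. By induction $h_K=g_K$, whose risk is at least $S/2$.

The recursion for the masses gives $\pi_{j-1}\pi_j\theta_{j+1}=\kappa^jt^2/\theta_1$ for $0\le j\le K-1$. Hence
$$\pi_{j-1}+\pi_j\ge2\sqrt{\pi_{j-1}\pi_j}\ge4\kappa^{K/2}t=3t.$$
Summing over $j$ gives $3Kt\le2S+\pi_{-1}\le3S$. By the choice of $t$, we conclude that $S\ge\min\{Ke_0/3,\frac12\}$, which proves the claim.

**No filter.** Let $t=\min\{e_0,1/(K+1)\}$ and choose masses $t\ge\pi_0>\dots>\pi_K\ge t/2$. Put the remaining mass at the origin. Let $x^{(i)}_j$ equal $0$ for $j<i$, $\frac12+\zeta$ for $j=i$, and $1$ for $j>i$. Take $\zeta\in(0,\frac12)$ so small that $\pi_{j+1}(\frac12+\zeta)<\pi_j(\frac12-\zeta)$ for all $j<K$.

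With teacher $g_j$, the two sides of this inequality are the objectives of $g_{j+1}$ and $g_j$. Earlier hypotheses have objective at least $\pi_j$, and later ones at least $\pi_{j+1}$. So again $h_K=g_K$. The source risk is at most $t$, and the target risk is at least $(K+1)t/4\ge\frac14\min\{Ke_0,1\}$. $\square$

### C.3 Proof of Theorem 3(c)

Use the hypotheses $g_0,\dots,g_N$, and let $b=1-\sum_{k\le N}r_k>0$. Choose $0<\eta<\min\{e_0/2,\frac14\}$ with $\eta<(1-2\eta)\min_{k\le N}r_k$. Then choose $0<\zeta<b\eta/N$. For $1\le i\le N$, place mass $r_i$ at
$$
x^{(i)}_j=\begin{cases}\eta,&j<i-1,\\ \eta+\zeta,&j=i-1,\\ 1-\eta,&j\ge i.\end{cases}
$$
Place mass $b$ at a reservoir with $x_j=\eta(1-j/N)$.

Suppose the teacher in round $j+1\le N$ is $g_j$. Atom $j+1$ is strictly the least confident and has mass $r_{j+1}$, so it is exactly the rejected set. On every other atom $i$, the teacher has pseudo-label loss $\eta$, which no hypothesis improves. Relative to $g_j$:

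- Earlier hypotheses are strictly worse, because of the reservoir.
- The hypothesis $g_{j+1}$ changes the objective by at most $\zeta-b\eta/N<0$.
- Each $g_{j'}$ with $j'\ge j+2$ changes it by at least $r_{j+2}(1-2\eta)-\eta>0$.

Thus $h_N=g_N$. In later rounds, $g_N$ minimizes the pseudo-label loss on every atom. It is the unique minimizer on the reservoir, which is accepted with positive probability. So $h_K=g_N$.

The source risk is at most $\eta+\zeta\le e_0$. The target risk is at least $(1-\eta)\sum_{k\le N}r_k\ge\sum_{k\le N}r_k-e_0$. $\square$
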